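# Optimism Squares the Horizon: Bayes Regret Lower Bounds for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Atsidakou et al. (2023) bound the Bayes regret of BayesUCB in a Gaussian linear bandit by the expected inverse minimum gap, and have no lower bound to compare it with. We determine how far such a bound can be improved, in a fixed dimension and up to logarithmic factors. On every compact action set, the Bayes regret of any policy in $n^2$ rounds is at least that of BayesUCB with shrinking confidence widths in $n$ rounds. This algorithm therefore has polylogarithmic Bayes regret whenever any policy does. The square is necessary: for each $\alpha<1/4$, we give a fixed action set in $\mathbb R^3$ where the optimal regret is $\tilde\Theta(n^\alpha)$ and that of BayesUCB is $\tilde\Omega(n^{2\alpha})$. The comparison fails for the constant width of Atsidakou et al. With it, the regret can be $\tilde\Omega(n^{1/2-4/d})$ on $O(\log n)$ actions in $\mathbb R^d$ whose optimal regret is polylogarithmic.

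## 1 Introduction

In a *Bayesian linear bandit*, the actions are vectors, and their mean rewards are inner products with a parameter drawn from a known prior. The *Bayes regret* is the expected reward lost by not knowing this parameter. Its growth with the horizon $n$ depends on the shape of the action set. It is of order $\log^2 n$ for independent arms (Lai, 1987) and of order $\sqrt n$ on a sphere (Rusmevichientong and Tsitsiklis, 2010).

A standard way to explore is *optimism*, which takes the action with the highest upper confidence bound (UCB). Atsidakou et al. (2023, Theorem 6) prove that the optimistic algorithm BayesUCB has Bayes regret
$$O\big(d\,\mathbb E[1/\max\{\Delta_{\min},1/n\}]\log^2 n\big) \tag{1}$$
on a finite subset of $\mathbb R^d$, where $\Delta_{\min}$ is the random minimum gap. They leave the expectation in this form because they have no lower bound to match. They also point out that other ways of exploring may be more efficient than optimism. This raises two questions. What is the right complexity term in (1)? And how far is it from the optimal Bayes regret?

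We answer both questions in a fixed dimension, up to logarithmic factors. Our contributions are:

1. We define a geometric complexity $\Gamma_n$ of an arbitrary compact action set, and prove that every policy has Bayes regret $\tilde\Omega(\Gamma_n)$ in $n^2$ rounds. Policies with a polylogarithmic sum of squared gaps, the property behind (1), incur this regret already in $n$ rounds.
2. We show that BayesUCB with shrinking widths has $n$-round regret $\tilde\Theta(\Gamma_n)$, up to an additive constant. So optimism at most doubles the exponent of the regret, and $\Gamma_n$ characterizes the action sets with polylogarithmic Bayes regret.
3. We construct fixed action sets in $\mathbb R^3$ on which the exponent does double.
4. We show that the constant width analyzed in (1) can turn polylogarithmic regret into almost $\sqrt n$ regret.

Sections 2 and 3 describe the setting and the algorithm. Section 4 states the results, Section 5 relates them to earlier work, and Section 6 concludes. All proofs are in Appendix A.

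## 2 Setting

We write $\|v\|$ for the Euclidean norm, $\|v\|_V=\sqrt{v^\top Vv}$, and $|M|$ for the volume of a set $M\subset\mathbb R^d$.

The *action set* $\mathcal A\subset\mathbb R^d$ is compact, with $\|a\|\le L$ for all $a\in\mathcal A$. The *model parameter* is $\theta\sim\mathcal N(\mu_0,I_d)$. In round $t$, the learner takes $A_t\in\mathcal A$ and observes $Y_t\sim\mathcal N(A_t^\top\theta,1)$. A prior covariance $\Sigma_0\succ0$ and noise variance $\sigma^2$ reduce to this case by the maps $\theta\mapsto\Sigma_0^{-1/2}\theta$ and $a\mapsto\Sigma_0^{1/2}a/\sigma$, which divide the regret by $\sigma$.

At a parameter $x$, the highest mean reward is $f(x)=\max_{a\in\mathcal A}a^\top x$, and the *gap* of action $a$ is $\Delta_a(x)=f(x)-a^\top x$. An optimal action at $\theta$ is denoted by $A_*$. The *regret* and *squared regret* of a policy $\pi$ are
$$R_\pi(n;x)=\mathbb E_x\sum_{t=1}^n\Delta_{A_t}(x),\qquad S_\pi(n;x)=\mathbb E_x\sum_{t=1}^n\Delta_{A_t}(x)^2 .$$
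Its *Bayes regret* is $R_\pi(n)=\mathbb E[R_\pi(n;\theta)]$. The *optimal Bayes regret* is $R_*(n)=\inf_\pi R_\pi(n)$, where the policy may know both the prior and the horizon. It is nondecreasing in $n$.

We assume that $n\ge3$. The constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $d$, $L$, and $\|\mu_0\|$, and so are uniform over action sets. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides constants and powers of the logarithm of the horizon.

## 3 Algorithm

Given the history $H_t$ before round $t$, the posterior of $\theta$ is $\mathcal N(\hat\theta_t,\hat\Sigma_t)$, where
$$V_t=\hat\Sigma_t^{-1}=I_d+\sum_{s<t}A_sA_s^\top,\qquad \hat\theta_t=\hat\Sigma_t\Big(\mu_0+\sum_{s<t}A_sY_s\Big).$$
BayesUCB (Kaufmann et al., 2012) with *widths* $\beta_t$ takes
$$A_t\in\arg\max_{a\in\mathcal A}U_{t,a},\qquad U_{t,a}=a^\top\hat\theta_t+\beta_t\|a\|_{\hat\Sigma_t},$$
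with any measurable tie-breaking rule. Bound (1) is for the *constant width* $\beta_t=\sqrt{2\log n}$. We also study the *shrinking widths*
$$\beta_t=b\,\big(1+3\log_2(n/t)\big),\qquad b=\sqrt{2(d+6)\log n}, \tag{2}$$
and denote the resulting Bayes regret by $R_{\rm shr}(n)$. These widths lose $3b$ whenever $t$ doubles. This keeps each confidence ellipsoid strictly inside those from the first half of the history, with a high probability.

## 4 Bayes Regret Bounds

### 4.1 Lower Bounds for Any Action Set

For $\varepsilon>0$ and $x\in\mathbb R^d$, let
$$M_x=\{v:\ \|v\|\le1,\ \ |a^\top v|\le\varepsilon+\Delta_a(x)\text{ for all }a\in\mathcal A\}.$$
These are the perturbations of $x$ that remain plausible when each mean reward is known to within its gap plus $\varepsilon$. The set is symmetric and convex, and its constraints on actions are equivalent to $f(x\pm v)\le f(x)+\varepsilon$.

We measure how far $f$ is from linear on this set by the second difference
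$$D(x,v)=f(x+v)+f(x-v)-2f(x)\ge0 .$$
With $\rho=1/(2+6\log_2n)$, our complexity term is
$$\Gamma_n=\sup_{\varepsilon\ge n^{-1/2}}\ \frac1{\varepsilon^2}\int_{\|x\|\le1}G_\varepsilon(x)\,dx,\qquad G_\varepsilon(x)=\max_{v\in(1-\rho)M_x}D(x,v).$$
It depends only on $\mathcal A$ and $n$. Since $G_\varepsilon\le2\varepsilon$, we always have $\Gamma_n\le C\sqrt n$.

**Theorem 1.** *For any compact action set and any policy $\pi$:*

*(a) $R_\pi(n^2)\ge c\,\Gamma_n/\log^{2d+2}n$.*

*(b) If $B\ge1$ and $S_\pi(n;x)\le B$ for all $\|x\|\le2$, then $R_\pi(n)\ge c\,\Gamma_n/(B\log^{2d+2}n)$.*

See Appendix A.2 for the proof. Part (b) limits the method behind (1), which bounds the sum of squared gaps and then divides by $\Delta_{\min}$. For instance, it applies to LinUCB (Abbasi-Yadkori et al., 2011) with $B=O(\log^2n)$.

### 4.2 BayesUCB with Shrinking Widths

The widths in (2) attain the bound in Theorem 1(b) on every action set.

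**Theorem 2.** *For any compact action set,*
$$c\,\Gamma_n/\log^{2d+6}n\ \le\ R_{\rm shr}(n)\ \le\ C\,\Gamma_n\log^{2d+4}n+C .$$

We prove this in Appendix A.3. Combining it with Theorem 1(a) and $R_*\le R_{\rm shr}$ gives our main result.

**Corollary 3.** *For any compact action set,*
$$R_*(n)\ \le\ R_{\rm shr}(n)\ \le\ C\,R_*(n^2)\log^{4d+6}n+C .$$
*In particular, if one of $R_*(n)$, $R_{\rm shr}(n)$, and $\Gamma_n$ is at most polylogarithmic in $n$, then so are the other two.*

More generally, $R_*(n)=\tilde O(n^\alpha)$ implies that $R_{\rm shr}(n)=\tilde O(n^{\min\{2\alpha,1/2\}})$.

### 4.3 The Square Is Necessary

Fix $\alpha\in(0,1/4)$, let $q=2^{4\alpha-1}\in(1/2,1)$, and consider the compact set
$$\mathcal A_\alpha=\{0\}\cup\{a_k^+,a_k^-:k\ge1\},\qquad a_k^\pm=(1/k,\,-q^k,\,\pm2^{-k}).$$

**Theorem 4.** *On $\mathcal A_\alpha$ with prior $\mathcal N(0,I_3)$,*
$$R_*(n)=\tilde\Theta(n^\alpha),\qquad R_{\rm shr}(n)=\tilde\Theta(n^{2\alpha}).$$
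*Moreover, for all large $n$, BayesUCB with any history-dependent widths $\beta_t\in[\sqrt{\log n},\bar\beta]$, where $\bar\beta\le n^\alpha$, has Bayes regret at least $c\,n^{2\alpha}/\bar\beta^2$. All constants depend only on $\alpha$.*

The proof is given in Appendix A.4. Hence $n^2$ in Corollary 3 cannot be replaced by a smaller power of $n$, and no other polylogarithmic widths above $\sqrt{\log n}$ would help. Neither the action set nor the prior depends on $n$.

The example works as follows. The *twins* $a_k^\pm$ are so close that taking them reveals little about which one is better. The pair $a_1^\pm$ answers the same question quickly, but BayesUCB abandons it once it is known to be suboptimal. The second coordinate controls the probability that the twins at *level* $k$ are the best actions.

### 4.4 BayesUCB with a Constant Width

**Theorem 5.** *Fix $d\ge9$ and $p\ge1$, and let the prior be $\mathcal N(0,I_d)$. For all large $n$ and any $\beta\in[\sqrt{2\log n},\log^pn]$, there is a set of $O(\log n)$ actions in the unit ball such that:*

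*(a) BayesUCB with constant width $\beta$ has $n$-round Bayes regret at least $c\,n^{1/2-4/d}/\beta$.*

*(b) $R_*(N)\le C\log^CN$ for every $N\ge n$.*

*All constants depend only on $d$ and $p$.*

The construction is in Appendix A.5. For the algorithm in (1), the inequality of Corollary 3 therefore fails even when $n^2$ is replaced by any other polynomial. On the same actions, Corollary 3 gives $R_{\rm shr}(n)=\tilde O(1)$. For $p=2$, the allowed range of $\beta$ contains every width in (2), so the improvement comes from shrinking the widths and not from their size.

## 5 Comparison to Prior Works

### 5.1 Prior Bayes Regret Bounds

The lower bound of Lai (1987) is asymptotic and for independent arms. Rusmevichientong and Tsitsiklis (2010) prove a finite-time $\Omega(d\sqrt n)$ lower bound on the sphere, and Zhu et al. (2026) adapt their argument to capture the dependence on the prior covariance. These bounds are sharper than Theorem 1(a) in their own settings. Theorem 1 holds for every action set, and Theorem 4 shows that it gives the exact exponent on a family of sets between these two extremes.

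Among upper bounds, $\tilde O(\sqrt n)$ holds for all action sets (Russo and Van Roy, 2014). An $O(\log^2n)$ bound holds for a fixed finite set, with a constant that depends on the set (Rusmevichientong and Tsitsiklis, 2010). Up to logarithmic factors and additive constants, Theorem 2 is never worse than these bounds or (1); see the end of Appendix A.3. It is polynomially better than (1) on the action sets of Theorem 5.

### 5.2 Prior Limits of Optimism

Lattimore and Szepesvári (2017) show that optimism can miss the optimal coefficient of $\log n$ in the frequentist regret by an arbitrarily large factor. Their example has two nearby actions and an informative third one, and Theorem 4 repeats this mechanism at all scales. Russo and Van Roy (2018) give Bayesian examples where UCB algorithms explore inefficiently, using specially structured priors such as sparse ones. Our separation is polynomial in $n$ on a single instance with a standard Gaussian prior, and Corollary 3 shows that it is the largest possible for widths (2). We are not aware of an earlier converse of this kind.

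### 5.3 Technical Novelty

Several of our tools are known. The sets $M_x$ are truncated Macbeath regions (Macbeath, 1952) of the sublevel sets of $f$, and Lemma 6 is a version of their overlap property (Ewald et al., 1970). Lemma 7 uses the familiar dichotomy that a policy either pays for information or lacks it, as do Rusmevichientong and Tsitsiklis (2010). Confidence levels that relax as samples accumulate go back to Lai (1987).

The new step is to charge each mistake of BayesUCB to every other policy. With shrinking widths, a mistake certifies that $f$ is nonlinear strictly inside a Macbeath region. We cut a segment of this region into pieces that are too short to be resolved cheaply in $n^2$ rounds. Any policy pays for the second difference of $f$ on each piece, and these differences telescope. The argument needs no smoothness, so it covers polytopes, curved bodies, and irregular sets alike.

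## 6 Conclusions

In a fixed dimension and up to logarithmic factors, (1) can be improved to $\Gamma_n$ by shrinking the confidence widths. No policy with polylogarithmic squared regret does better. Other policies can do better, but by no more than squaring the horizon, and this limit is attained.

Two questions remain. First, our logarithmic factors have degree $O(d)$, so the results identify neither the exact power of $\log n$ nor the behavior in high dimensions. Second, the action set in Theorem 5 depends on $n$ and $\beta$. We do not know whether a constant width can have polynomial regret on a single action set with polylogarithmic optimal regret.

## A Proofs

### A.1 Standard Facts

**(F1) Posterior variances.** For any actions, $\sum_{t\le n}\|A_t\|_{\hat\Sigma_t}^2\le W$, where $W=C\log n\ge1$. This is the elliptical potential lemma (Atsidakou et al., 2023, Lemma 10). Also $\log\det V_t\le d\log(1+nL^2)$ for $t\le n$. If $a$ was taken $m$ times before round $t$, then $\|a\|^2_{\hat\Sigma_t}\le1/m$.

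**(F2) Confidence at a fixed parameter** (Abbasi-Yadkori et al., 2011). Under $\mathbb P_x$, with probability at least $1-\delta$,
$$\|x-\hat\theta_t\|_{V_t}^2\le\|x-\mu_0\|^2+\log\det V_t+2\log(1/\delta)\quad\text{for all }t.$$
Indeed, the ratio of the prior and posterior densities at $x$ is a nonnegative martingale with mean $1$, and the claim is Ville's inequality for it.

**(F3) Change of measure.** For any policy, $\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x+v})=\frac12\mathbb E_x\sum_t(A_t^\top v)^2$. When this is at most $1/8$, the total variation distance is at most $1/4$ by Pinsker's inequality.

**(F4) Rare events.** The norm of a standard Gaussian vector in $\mathbb R^d$ exceeds $\sqrt d+\sqrt{6\log N}$ with probability at most $N^{-3}$. By the Cauchy–Schwarz inequality, an event of probability $O(N^{-2})$ contributes $O(1)$ to the $N$-round Bayes regret.

**(F5) UCB1** (Auer et al., 2002). On a finite set $\mathcal B$ with horizon $N$, UCB1 takes each action once. It then maximizes the sample mean plus $\sqrt{8\log N/m}$, where $m$ is the action's number of samples. With probability at least $1-2N^{-3}\,\#\mathcal B$, all sample means stay within this distance of their expectations.

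On this event, an action with gap $\Delta$ relative to $\mathcal B$ is taken at most $1+32\log N/\Delta^2$ times, even if suboptimal actions are deleted during the run. Its regret is thus at most $\Delta+32\psi(\Delta)\log N$, where $\psi(u)=\min\{N|u|,1/|u|\}$. For a Gaussian $X$ with standard deviation $s$, bounding its density on $[-1,1]$ gives
$$\mathbb E[\psi(X)]\le1+C\log N/s. \tag{3}$$

### A.2 Proof of Theorem 1

We prove both parts together. Let $N=n^2$ and $B=1$ in part (a), and $N=n$ in part (b). Fix $\varepsilon\ge n^{-1/2}$, write $R(y)=R_\pi(N;y)$ and $S(y)=S_\pi(N;y)$, and set
$$r=\frac1{4\varepsilon\sqrt{BN}}\le\frac14 .$$

**Lemma 6.** *If $y\in x+sM_x$ for some $s\in[0,1)$, then $\frac{1-s}3M_x\subseteq M_y\subseteq3M_x$.*

*Proof.* By definition, $f(y)\le f(x)+\varepsilon$. An optimal action at $x$ shows that $f(y)\ge f(x)-\varepsilon$. Hence $|\Delta_a(y)-\Delta_a(x)|\le2\varepsilon+s\Delta_a(x)$ for all $a$. Since $\Delta_a(y)\ge0$, this yields
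$$\tfrac{1-s}3(\varepsilon+\Delta_a(x))\le\varepsilon+\Delta_a(y)\le3(\varepsilon+\Delta_a(x)),$$
and both inclusions follow. ∎

**Lemma 7.** *If $\|y\|\le2$ and $v\in rM_y$, then $N\,D(y,v)\le C\,[R(y-v)+R(y)+R(y+v)]$.*

*Proof.* **Case 1: $S(y)\le BN\varepsilon^2$.** By (F3) and the definition of $M_y$,
$$\mathrm{KL}(\mathbb P_y\,\|\,\mathbb P_{y\pm v})\le r^2\big(N\varepsilon^2+S(y)\big)\le1/8 .$$
Every action satisfies
$$\Delta_a(y+v)+\Delta_a(y-v)=D(y,v)+2\Delta_a(y)\ge D(y,v).$$
So in each round, one of the events $F^\pm=\{\Delta_{A_t}(y\pm v)\ge D(y,v)/2\}$ occurs. Changing the measure from $\mathbb P_y$ gives $\mathbb P_{y+v}(F^+)+\mathbb P_{y-v}(F^-)\ge1/2$. Summing over the rounds, we get $R(y+v)+R(y-v)\ge N D(y,v)/4$.

**Case 2: $S(y)>BN\varepsilon^2$.** This can happen only in part (a). All gaps at $y$ are at most $4L$, so $R(y)\ge N\varepsilon^2/(4L)$. By convexity, $D(y,v)\le2r\varepsilon=1/(2n)\le\varepsilon^2/2$. Hence $N D(y,v)\le2L\,R(y)$. ∎

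The rest of the proof has three steps. In the first two, we fix $x$ with $\|x\|\le1$ and let $u\in(1-\rho)M_x$ attain $G_\varepsilon(x)$.

**Step 1: Shift the segment at random.** Let $Z$ be uniform on $\frac\rho2M_x$. Since $\rho\le1/2$, we have $2Z\in(1-\rho)M_x$. The function $D(x,\cdot)$ is convex and vanishes at $0$, so $D(x,Z)\le G_\varepsilon(x)/2$.

By Jensen's inequality, $\mathbb Ef(x+Z\pm u)\ge f(x\pm u)$. By the symmetry of $Z$, we have $2\mathbb Ef(x+Z)=2f(x)+\mathbb ED(x,Z)$. Therefore,
$$\mathbb E\,D(x+Z,u)\ge G_\varepsilon(x)/2. \tag{4}$$

**Step 2: Cut the segment.** Let $m=\lceil6/(\rho r)\rceil$, $v=u/m$, and $y_j=x+Z+jv$ for $|j|\le m$. All $y_j$ lie in
$$Q_x=x+(1-\rho/2)M_x\subseteq\{y:\|y\|\le2\}.$$
Lemma 6 gives $M_x\subseteq(6/\rho)M_{y_j}$, and so $v\in rM_{y_j}$. By telescoping and Lemma 7,
$$D(y_0,u)=\sum_{|j|<m}(m-|j|)\,D(y_j,v)\le\frac{Cm}N\sum_{|j|\le m}R(y_j).$$
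Each $y_j$ has density at most $(2/\rho)^d/|M_x|$, and $m^2/N\le CB\varepsilon^2/\rho^2$. Taking expectations and using (4), we obtain
$$\frac{G_\varepsilon(x)}{\varepsilon^2}\le\frac{CB}{\rho^{d+2}\,|M_x|}\int_{Q_x}R(y)\,dy. \tag{5}$$

**Step 3: Integrate over $x$.** If $y\in Q_x$, then Lemma 6 gives $|M_x|\ge3^{-d}|M_y|$ and $x\in y+(6/\rho)M_y$. Thus, for every $y$,
$$\int\frac{\mathbf 1\{y\in Q_x\}}{|M_x|}\,dx\le(18/\rho)^d .$$
We integrate (5) and exchange the integrals to get
$$\frac1{\varepsilon^2}\int_{\|x\|\le1}G_\varepsilon(x)\,dx\le\frac{CB}{\rho^{2d+2}}\int_{\|y\|\le2}R(y)\,dy .$$
The prior density is at least $c$ on $\{\|y\|\le2\}$, so the last integral is at most $CR_\pi(N)$. The supremum over $\varepsilon$ gives both claims. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $E$ be the event that $\|\theta-\hat\theta_t\|_{V_t}\le b$ for all $t\le n$. Given $H_t$, this is the norm of a standard Gaussian vector. Since $b\ge\sqrt d+\sqrt{6\log n}$, (F4) shows that the complement of $E$ contributes $O(1)$ to the regret. So does the first round.

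Suppose that $E$ occurs and fix $t\ge2$. Let $\Lambda=\beta_1+\|\mu_0\|$ and $\varepsilon=\sqrt{12W/t}\ge n^{-1/2}$. Note that $2\rho=b/\beta_1$.

By (F1), some round $s\le t/2$ has $\|A_s\|^2_{\hat\Sigma_s}\le3W/t$. For every action $a$,
$$a^\top\theta+(\beta_s-b)\|a\|_{\hat\Sigma_s}\le U_{s,a}\le U_{s,A_s}\le f(\theta)+2\beta_1\|A_s\|_{\hat\Sigma_s},$$
and hence
$$(\beta_s-b)\|a\|_{\hat\Sigma_s}\le\Delta_a(\theta)+\Lambda\varepsilon. \tag{6}$$

Let $\tilde\theta$ maximize $A_t^\top y$ over the ellipsoid $\|y-\hat\theta_t\|_{V_t}\le\beta_t$. Then $A_t^\top\tilde\theta=U_{t,A_t}\ge U_{t,a}\ge a^\top\tilde\theta$ for all $a$, so $A_t$ is optimal at $\tilde\theta$. Since $V_s\preceq V_t$ and $\beta_t\le\beta_s-3b$,
$$\|\tilde\theta-\theta\|_{V_s}\le\beta_t+b\le\beta_s-2b\le(1-2\rho)(\beta_s-b). \tag{7}$$

Now let $x=\theta/\Lambda$ and $u=(\tilde\theta-\theta)/\Lambda$. The event $E$ at round $1$ gives $\|x\|\le1$. From (6), (7), the Cauchy–Schwarz inequality, and $V_s\succeq I_d$, we get $u\in(1-2\rho)M_x$. Therefore $(1+\rho)u\in(1-\rho)M_x$.

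As $A_t$ is optimal at $x+u$, we have $(A_t-A_*)^\top u\ge\Delta_{A_t}(x)$. We bound $f(x+(1+\rho)u)$ from below using $A_t$, and $f(x-(1+\rho)u)$ using $A_*$. This gives
$$G_\varepsilon(x)\ge D\big(x,(1+\rho)u\big)\ge(1+\rho)(A_t-A_*)^\top u-\Delta_{A_t}(x)\ge\rho\,\Delta_{A_t}(x).$$
The density of $\theta/\Lambda$ is at most $\Lambda^d$, and so
$$\mathbb E\big[\Delta_{A_t}(\theta)\mathbf 1_E\big]\le\frac{\Lambda^{d+1}}\rho\int_{\|x\|\le1}G_\varepsilon(x)\,dx\le\frac{\Lambda^{d+1}}\rho\cdot\frac{12W}t\,\Gamma_n .$$
We sum over $t$ and use $\Lambda\le C\log^{3/2}n$. The resulting power of $\log n$ is $\frac32(d+1)+3\le2d+4$.

**Lower bound.** Fix $\|x\|\le2$. For $n$ above a constant, (F2) with $\delta=1/n$ shows that $\|x-\hat\theta_t\|_{V_t}\le b$ for all $t\le n$ with probability at least $1-1/n$. On this event, $\Delta_{A_t}(x)\le2\beta_1\|A_t\|_{\hat\Sigma_t}$, and thus
$$\sum_{t\le n}\Delta_{A_t}(x)^2\le4\beta_1^2W\le C\log^4n. \tag{8}$$
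The complement adds at most $16L^2$ to the squared regret. For bounded $n$, the squared regret is bounded. So Theorem 1(b) applies with $B=C\log^4n$. ∎

**Comparison with (1).** Inequality (8) also holds on $E$ with $x=\theta$. In a finite action set, every gap satisfies $\Delta\le\Delta^2/\max\{\Delta_{\min},1/n\}+1/n$. Hence $R_{\rm shr}(n)$, and with it $\Gamma_n$, is $\tilde O(1+\mathbb E[1/\max\{\Delta_{\min},1/n\}])$.

### A.4 Proof of Theorem 4

We prove the lower bound for BayesUCB and the bound $R_*(n)=\tilde O(n^\alpha)$. The other claims follow from these two, Corollary 3, and the monotonicity of $R_*$. Throughout, $n$ is large.

#### Lower bound for BayesUCB

**Step 1: Hard parameters.** Let $k=\lceil\frac12\log_2n\rceil$. Then $2^{-k}\in[\frac12n^{-1/2},n^{-1/2}]$ and $q^k\ge c\,n^{2\alpha-1/2}$. With $\lambda=\theta_1/\theta_2$, the mean reward of $a_j^\pm$ is $\theta_2g_j\pm2^{-j}\theta_3$, where $g_j=\lambda/j-q^j$. The action $0$ corresponds to $j=\infty$. We have
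$$g_{j+1}-g_j=\frac{s_j-\lambda}{j(j+1)},\qquad s_j=(1-q)\,j(j+1)\,q^j .$$

Let $\lambda$ lie in the middle third of $[s_k,s_{k-1}]$. Since $s_{j+1}/s_j\to q<1$ and $k$ is large, $\lambda\le(1-c)s_j$ for all $j<k$ and $\lambda\ge(1+c)s_j$ for all $j\ge k$. So there is a constant $c_0>0$ such that
$$g_k-g_j\ge2c_0\,q^{\min\{j,k\}}\quad\text{for all }j\ne k,\text{ including }j=\infty .$$

Let $\Theta$ be the set of parameters with such $\lambda$, with $\theta_2\in[1,2]$, and with $|\theta_3|\in[u/2,u]$. Here $u=c_1/\bar\beta$, and the constant $c_1\le c_0$ is chosen in Step 3. Then
$$\mathbb P(\theta\in\Theta)\ge c\,q^ku\ge c\,n^{\alpha-1/2}.$$
Recall that $2^{-j}\le q^j$. So on $\Theta$, the optimal action is the twin $a_k^\pm$ with the sign of $\theta_3$. The actions at level $j<k$ have gaps at least $c_0q^j$, and all suboptimal actions have gaps at least $2^{-k}u$.

**Step 2: Informative actions are abandoned.** For $j<k$, let $m_j=\lceil5\bar\beta^2/(c_0q^j)^2\rceil$. Let $F$ be the event that some $a_j^\pm$ with $j<k$ is taken more than $m_j$ times.

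Fix such an action $a$, and let $\tau$ be the round in which it is chosen for the $(m_j+1)$-th time. By (F1), $2\beta_\tau\|a\|_{\hat\Sigma_\tau}<c_0q^j$. If $\theta\in\Theta$, then $U_{\tau,a}\ge U_{\tau,A_*}$ forces
$$|a'^\top(\theta-\hat\theta_\tau)|>\beta_\tau\|a'\|_{\hat\Sigma_\tau}\quad\text{for some }a'\in\{a,a_k^+,a_k^-\}.$$
The event $\{\tau=t\}$ is determined by $(H_t,A_t)$. Given these, the display has probability at most $6e^{-\beta_t^2/2}\le6n^{-1/2}$. Summing over the disjoint events $\{\tau=t\}$, and then over $a$, gives $\mathbb P(F,\theta\in\Theta)\le12k\,n^{-1/2}$.

**Step 3: The twins are confused.** Let $\pi'$ follow BayesUCB until it is about to exceed some $m_j$, and take action $0$ from then on. Since $2q>1$, the actions of $\pi'$ always satisfy
$$\sum_{t\le n}A_{t,3}^2\le n4^{-k}+2\sum_{j<k}m_j4^{-j}\le C\bar\beta^2 .$$
By (F3), for a small enough $c_1$, flipping the sign of $\theta_3$ within $\Theta$ changes the law of the run of $\pi'$ by at most $1/4$ in total variation. The flip preserves the prior and changes $A_*$. So in every round, $\pi'$ has $\mathbb P(A_t\ne A_*,\theta\in\Theta)\ge\frac38\mathbb P(\theta\in\Theta)$.

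BayesUCB agrees with $\pi'$ outside of $F$. Its Bayes regret is therefore at least
$$n\,2^{-k}u\,\Big(\tfrac38\mathbb P(\theta\in\Theta)-12k\,n^{-1/2}\Big)\ge c\sqrt n\,q^ku^2\ge c\,n^{2\alpha}/\bar\beta^2 .$$

#### Upper bound on the optimal regret

Let $K=O(\log n)$ be the smallest integer with $q^K\le1/n$, and let $\mathcal B=\{0\}\cup\{a_k^\pm:k\le K\}$. Every other action is within distance $C/n$ of the segment from $0$ to $a_K^+$. So restricting to $\mathcal B$ costs $O(1)$, and we measure gaps relative to $\mathcal B$. Call level $k$ *deep* if $2^{-k}\le n^{-1/4}$. Deep levels have $q^k\le n^{\alpha-1/4}$.

**The policy.** Run UCB1 on $\mathcal B$. The first time that some deep action has been taken $\lceil\sqrt n\rceil$ times, pause and test the sign of $\theta_3$. The test takes $a_1^+$ and $a_1^-$ in pairs, whose reward differences are $\mathcal N(\theta_3,2)$. It *succeeds* after $m$ pairs if the average difference exceeds $4\sqrt{\log n/m}$ in absolute value, and then all actions of the opposite sign are deleted. It gives up after $\lceil\sqrt n\rceil$ pairs. In both cases, UCB1 resumes.

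By (F4), we may assume that $\|\theta\|=\tilde O(1)$, that the event in (F5) occurs, and that all averages in the test are within $4\sqrt{\log n/m}$ of $\theta_3$. Then only suboptimal actions are deleted. The test uses $\tilde O(1+\min\{\sqrt n,\theta_3^{-2}\})$ pairs, and it gives up only if $|\theta_3|=\tilde O(n^{-1/4})$.

Suppose that an action at level $k\ge2$ has gap at most $g$. Comparing it with $0$, and with the action of the same sign at level $k-1$, gives
$$|\theta_1|\le k^2\big(2q^k\|\theta\|+g\big)=\tilde O(q^k+g). \tag{9}$$
We split the regret into four parts, and use that $\theta_1$ and $\theta_3$ are independent.

**Case 1: UCB1 takes an action other than the twin of the best one.** Distinct actions that are not twins are at least $K^{-2}$ apart. By (F5) and (3), summed over all such pairs, the regret is $\tilde O(1)$.

**Case 2: UCB1 takes the twin, and its level $k$ is not deep.** The gap is $2^{1-k}|\theta_3|$. By (9) with $g=0$, (F5), and (3), the regret is $\tilde O(q^k2^k)=\tilde O(2^{4\alpha k})=\tilde O(n^\alpha)$.

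**Case 3: UCB1 takes the twin, and its level is deep.** By (9), $|\theta_1|=\tilde O(n^{\alpha-1/4})$. The gap is at most $2n^{-1/4}|\theta_3|$, and the twin is taken at most $\lceil\sqrt n\rceil$ times unless the test gives up. So the regret is at most
$$\tilde O(n^{\alpha-1/4})\ \mathbb E\Big[n^{1/4}|\theta_3|+n^{3/4}|\theta_3|\,\mathbf 1\{|\theta_3|\le\tilde O(n^{-1/4})\}\Big]=\tilde O(n^\alpha).$$

**Case 4: The test.** By (F5), it starts only if a deep action has gap $\tilde O(n^{-1/4})$. Then $|\theta_1|=\tilde O(n^{\alpha-1/4})$ by (9). Each pair costs $\tilde O(1)$, and $\mathbb E\min\{\sqrt n,\theta_3^{-2}\}=O(n^{1/4})$. The regret is again $\tilde O(n^\alpha)$. ∎

### A.5 Proof of Theorem 5

Write $\theta=(\theta_1,\theta_2,z)$ with $z\in\mathbb R^{d-2}$, and let $e_i$ be the standard basis of $\mathbb R^{d-2}$. Set
$$K=\Big\lceil\frac{\log_2n}{2d}\Big\rceil,\qquad w=4^{-K}\in\big[\tfrac14n^{-1/d},\,n^{-1/d}\big],\qquad\eta=\frac{32\beta}{w\sqrt n}.$$
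For large $n$, we have $\eta\le1/2$ and $\beta\ge4$. The action set consists of:

- the *main action* $a_0=(1,0,0)$;
- the *trap* $\bar a=(1-\eta)a_0+\eta\,\big(0,(1+w)/\beta,0\big)$;
- the *guards* $\beta^{-1}(0,\,1-4^{-k},\,\pm2^{-k}e_i)$, for levels $0\le k\le K$ and $i\le d-2$.

All actions lie in the unit ball, and the guards have norm at most $1/\beta$. The guards make the trap suboptimal unless $z$ is tiny. However, their UCBs can stay just below that of $a_0$, in which case BayesUCB never learns $z$.

#### Part (a)

Let $m=\lfloor w^2/\eta^2\rfloor=\lfloor w^4n/(32\beta)^2\rfloor$, which lies in $[1,n/2]$. Let $\pi'$ follow BayesUCB until it has taken the trap $m$ times or is about to take a guard, and take $a_0$ from then on. We first define a good event for $\pi'$.

Let $v_t$ be the posterior variance of $\theta_2$. Under $\pi'$, we have $(V_t)_{22}\le1+4w^2/\beta^2$, and so
$$v_t\ge1/(V_t)_{22}\ge1-4w^2/\beta^2.$$
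Under the joint law of $\theta$ and the history, $\hat\theta_{t,2}$ is a martingale that starts at $0$. Its increments are conditionally Gaussian with variances $v_t-v_{t+1}$, which sum to at most $4w^2/\beta^2$. By the exponential maximal inequality,
$$|\hat\theta_{t,2}|\le\beta w/16\quad\text{for all }t\le n, \tag{10}$$
except with probability $2\exp(-\beta^4/2048)=o(w)$.

Let $\Theta=\{\theta:\theta_1\in[1+w/4,1+w/2],\ \|(\theta_2,z)\|\le1\}$, which has probability at least $cw$. Hadamard's inequality gives $\det V_t\le2(1+n)$. So for each $\theta\in\Theta$, (F2) shows that with probability at least $1/2$, we have $\|\theta-\hat\theta_t\|_{V_t}^2\le\log n+C\le\beta^2$ for all $t\le n$. In that case,
$$|\hat\theta_{t,1}-\theta_1|\le\beta\omega_t\quad\text{for all }t\le n,\qquad\text{where }\omega_t=\|a_0\|_{\hat\Sigma_t}. \tag{11}$$
Hence $\theta\in\Theta$, (10), and (11) hold together with probability at least $cw$. Assume that they do.

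**No guard is chosen.** The posterior mean of $z$ is $0$ and $\hat\Sigma_t\preceq I_d$. So the UCB of any guard is at most
$$|\hat\theta_{t,2}|/\beta+1\le1+w/16<\theta_1\le U_{t,a_0}.$$
Thus BayesUCB agrees with $\pi'$ until the trap has been taken $m$ times.

**The trap is chosen $m$ times.** By the triangle inequality, $\beta\|\bar a\|_{\hat\Sigma_t}\ge\eta(1+w)\sqrt{v_t}-(1-\eta)\beta\omega_t$. Together with (10) and (11),
$$U_{t,\bar a}\ge(1-\eta)(\theta_1-2\beta\omega_t)+\eta(1+w)\big(\sqrt{v_t}-w/16\big).$$
For large $n$, we have $(1+w)(\sqrt{v_t}-w/16)\ge1+3w/4\ge\theta_1+w/4$. Since $U_{t,a_0}\le\theta_1+2\beta\omega_t$,
$$U_{t,\bar a}-U_{t,a_0}\ge\eta w/4-4\beta\omega_t=4\beta\,\big(2/\sqrt n-\omega_t\big).$$
By (F1), this is positive once $a_0$ has been taken more than $n/4$ times. As $n/4+1+m\le n$, the trap is taken $m$ times within the horizon.

On $\Theta$, the gap of the trap is at least $\eta(\theta_1-(1+w)\theta_2/\beta)\ge\eta/2$. So the Bayes regret is at least
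$$c\,w\,m\,\eta\ge c\,w^3/\eta\ge c\,n^{1/2-4/d}/\beta .$$

#### Part (b)

In this part, $\tilde O$ hides powers of $\log N$. By (F4), we may assume that $\|\theta\|\le\Lambda$, where now $\Lambda=\sqrt d+\sqrt{6\log N}$.

Suppose that the trap is optimal. It is at least as good as $a_0$, so its mean reward is at most $(1+w)\theta_2/\beta$. It is also at least as good as the guards at level $K$, so $(1+w)\theta_2\ge(1-w)\theta_2+\sqrt w\,\|z\|_\infty$. Hence the trap can be optimal only if
$$\|z\|_\infty\le\kappa,\qquad\text{where }\kappa=2\Lambda\sqrt w .$$

**The policy.** First, cycle through the guards $\beta^{-1}(0,0,e_i)$. After $s$ cycles, the rescaled sample means $\hat z_s$ satisfy $\|\hat z_s-z\|_\infty\le r_s=\beta\sqrt{8\log N/s}$, outside of an event that is negligible by (F4). If $\|\hat z_s\|_\infty>\kappa+r_s$, stop and discard the trap. Otherwise, if $r_s\le\kappa$, stop and keep it. Then run UCB1 on the remaining actions.

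An optimal trap is never discarded, and the trap is kept only if $\|z\|_\infty\le3\kappa$. One of the two stopping rules applies once $r_s\le\|z\|_\infty/3$. Since $d-2\ge3$, we have $\mathbb E\|z\|_\infty^{-2}<\infty$, and so the first stage costs $\tilde O(1)$.

There are $\tilde O(1)$ pairs of actions. By (F5), it remains to show that each pair $a\ne a'$ satisfies
$$\mathbb E\big[\psi\big((a'-a)^\top\theta\big)\,\mathbf 1\{a'\text{ is optimal and }a\text{ is kept}\}\big]=\tilde O(1),$$
where the expectation is restricted to the events assumed above.

**Case 1: Exactly one of the actions is a guard.** Their first coordinates differ by at least $1/2$, and (3) applies.

**Case 2: Neither is a guard.** Then $(a'-a)^\top\theta$ is independent of $z$ and has standard deviation at least $\eta$. The indicator requires $\|z\|_\infty\le3\kappa$. By (3), the expectation is
$$\tilde O(\kappa^{d-2}/\eta)=\tilde O(w^{d/2}\sqrt n)=\tilde O(1).$$

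**Case 3: Both are guards.** Let $k$ be the level of $a'$. Then $\|a'-a\|\ge2^{-k-1}/\beta$. If $a'$ is optimal and $k\ge1$, then comparing the best guards at levels $k$ and $k-1$ gives
$$\|z\|_\infty\le3\cdot2^{-k}\theta_2\le3\Lambda2^{-k}.$$
The bound $\|z\|_\infty\le3\Lambda2^{-k}$ holds trivially for $k=0$.

The variable $(a'-a)^\top\theta$ involves at most two coordinates of $z$. A third coordinate is independent of it, and obeys the last bound with probability $\tilde O(2^{-k})$. By (3), the expectation is $\tilde O(2^{-k}\cdot\beta2^k)=\tilde O(1)$. ∎
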